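\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,enumitem}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\Q}{\mathbb Q}
\renewcommand{\O}{\mathcal O}
\renewcommand{\d}{\mathrm d}
\newcommand{\ii}{\mathrm i}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\cN}{\mathcal N}
\DeclareMathOperator{\HSIC}{HSIC}
\DeclareMathOperator{\MMD}{MMD}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\TV}{TV}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{theoremA}{Theorem}[section]
\newtheorem{lemmaA}{Lemma}[section]

\title{Dimension-Free Minimax HSIC Estimation Takes\\ $\Theta(n\log n)$ Random Fourier Feature Evaluations}
\author{Claude}
\date{Autonomous unpublished manuscript}

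\begin{document}
\maketitle

\begin{abstract}
The Hilbert-Schmidt independence criterion (HSIC) measures the dependence of $M\ge2$ random vectors. Its minimax rate of estimation from $n$ samples is $n^{-1/2}$, but the standard estimators attaining this rate take quadratic time or need spectral assumptions. We determine the cost of the rate for estimators that access the sample only through $T$ evaluations of random Fourier features. For fixed $M$ and a fixed confidence level, we construct an estimator with error $\O\big(n^{-1/2}+\sqrt{\log(T)/T}\big)$, uniformly over all dimensions, all normalized continuous translation-invariant kernels and all Borel probability measures. We prove a matching lower bound for the Gaussian kernel and Gaussian data, when one component has dimension larger than $T^4$. If the evaluations must be chosen in advance, the second term becomes $\log(T)/\sqrt T$ in both bounds. Hence order $n\log n$ adaptive evaluations, or $n\log^2n$ non-adaptive ones, are necessary and sufficient for attaining the rate $n^{-1/2}$ uniformly in the dimension.
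\end{abstract}

\section{Introduction}

A kernel represents probability measures as points of a reproducing kernel Hilbert space (RKHS), and the distance between two such points is the maximum mean discrepancy (MMD; \citealp{gretton12}). The MMD between a joint distribution and the product of its marginals is the Hilbert-Schmidt independence criterion (HSIC; \citealp{gretton05,pfister18}). It is a standard tool in independence testing, feature selection and causal discovery, where it often has to be computed many times on large samples.

The statistical difficulty of estimating HSIC is understood. Following the work of \citet{tolstikhin16} on MMD, \citet{kalinke24} showed that the minimax rate is $n^{-1/2}$ for continuous bounded translation-invariant characteristic kernels on $\R^d$, over any class of distributions that contains the Gaussians. \citet{cribeiro26} extended the lower bound to topological spaces. Consequently the U-statistic, the V-statistic and the Nyström estimator are rate optimal.

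These estimators are expensive. The first two take time of order $n^2$. The Nyström estimator \citep{kalinke23} needs about $n^{3/2}$ operations under a favorable decay of the effective dimension. Block and incomplete statistics \citep{zhang18,schrab22} are cheaper, but lose the rate near independence. For translation-invariant kernels one can also use random Fourier features \citep{rahimi07,zhang18}. The usual estimator evaluates $D$ random frequencies at all $n$ points. Its Monte Carlo error is in general of order $D^{-1/2}$ \citep[see][]{sutherland15}, so that accuracy $n^{-1/2}$ again costs $n^2$ evaluations. This leaves open how far the estimators certified by \citet{kalinke24} can be improved in cost without giving up their rate or their generality. We answer this question for random Fourier features.

Our \textbf{contributions} are the following.
\begin{itemize}
\item For fixed $M$, we attain the rate $n^{-1/2}$ with $\O(n\log n)$ feature evaluations. This takes $\O(dn\log n)$ operations in addition to sampling the frequencies. The guarantee holds for all normalized continuous translation-invariant kernels and all distributions, with constants independent of the dimension. A non-adaptive version uses $\O(n\log^2n)$ evaluations.
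\item We add a budget-dependent term to the lower bound of \citet{kalinke24}. It applies to every estimator that sees the data only through $T$ random Fourier features, for the Gaussian kernel and Gaussian distributions with a component of dimension larger than $T^4$. It matches both upper bounds, including the logarithms, and it also holds for independence testing.
\end{itemize}

Section~\ref{sec:notations} fixes the notation, Section~\ref{sec:results} states the results, and Section~\ref{sec:proofs} proves them. Appendix~\ref{sec:aux} contains a lemma on posterior distributions, and Appendix~\ref{sec:ext} lists the external results that we use.

\section{Notations}\label{sec:notations}

We write $[n]=\{1,\dots,n\}$ and $\ii=\sqrt{-1}$. The identity matrix is $\mathbf I$, the determinant of a matrix $\mathbf A$ is $|\mathbf A|$, and its Frobenius norm is $\|\mathbf A\|_F$. The letter $C$ denotes absolute constants that may change from line to line. The set of Borel probability measures on $\R^d$ is $\mathcal M_1^+(\R^d)$, and $\psi_\P$ is the characteristic function of $\P$. The Kullback-Leibler divergence is $\KL$ and the total variation distance is $\TV$.

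Let $\R^d=\times_{m=1}^M\R^{d_m}$ with $M\ge2$, and let $X=(X_m)_{m=1}^M\sim\P$ have marginals $\P_m$. Throughout, $k=\otimes_{m=1}^Mk_m$, where each $k_m$ is a continuous translation-invariant kernel on $\R^{d_m}$, normalized by $k_m(\mathbf x,\mathbf x)=1$. Its spectral measure $\Lambda_m$ is a probability measure (Theorem~\ref{thm:fourier}), and the spectral measure of $k$ is $\Lambda=\otimes_m\Lambda_m$. The Gaussian kernel $e^{-\frac\gamma2\|\mathbf x-\mathbf y\|^2}$ has $\Lambda=\cN(\mathbf 0,\gamma\mathbf I)$. With the mean embedding $\mu_k(\P)=\int k(\cdot,\mathbf x)\,\d\P(\mathbf x)$ in the RKHS $\mathcal H_k$,
\begin{align}\label{eq:hsic}
\HSIC_k^2(\P)=\big\|\mu_k(\P)-\otimes_{m}\mu_{k_m}(\P_m)\big\|_{\mathcal H_k}^2
=\int\Big|\psi_\P(\bm\omega)-\prod_{m}\psi_{\P_m}(\bm\omega_m)\Big|^2\d\Lambda(\bm\omega).
\end{align}

Densities on the circle $\R/2\pi\mathbb Z$ are taken with respect to the uniform probability measure. A $\cN(0,\sigma^2)$ variable reduced modulo $2\pi$ has the density
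\[
f_b(x)=1+2\sum_{l\ge1}b^{l^2}\cos(lx),\qquad b=e^{-\sigma^2/2}.
\]
For $b\le1/10$, this series gives
\begin{align}\label{eq:wrapped}
|f_b-1|\le3b,\qquad \int f_b^2\le1+3b^2,\qquad |\log f_b(x)-2b\cos x|\le10b^2 .
\end{align}

\section{Results}\label{sec:results}

We first add a budget to the minimax framework. Let $X^{(1)},\dots,X^{(n)}$ be i.i.d.\ with law $\P$. A \emph{Fourier estimator with budget $T$} knows the kernel, may be randomized, and is shown independent frequencies $\bm\omega_{m,j}\sim\Lambda_m$ ($m\in[M]$, $j\in[T]$), drawn independently of the sample. Its only access to the sample is through at most $T$ queries
\[
(m,i,j)\longmapsto e^{\ii\langle\bm\omega_{m,j},X_m^{(i)}\rangle}.
\]
The answers are exact and may be processed in any measurable way.

Let $\cF_1(n,T)$ be the class of all such estimators; a query may depend on earlier answers. Let $\cF_2(n,T)$ be the subclass of \emph{non-adaptive} estimators, whose queries depend only on the frequencies and the internal randomness. The usual estimator with $D$ frequencies belongs to $\cF_2(n,MnD)$. We write $\Pr_\P$ for probability over all sources of randomness. The rates of the two classes turn out to be
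\[
r_a(n,T):=\frac1{\sqrt n}+\sqrt{\frac{(\log T)^a}{T}},\qquad a\in\{1,2\}.
\]

By \eqref{eq:hsic}, $\HSIC_k^2$ is an average of squared means, one for each frequency. The product of two independent observations estimates a squared mean without bias. Its variance, however, does not vanish with the mean, and after taking the square root this gives the error $T^{-1/4}$ near independence. Our upper bound rests on the following replacement, whose second moment shrinks with the target.

\begin{lemma}[Unbiased estimation of a squared mean]\label{lem:square}
There is an absolute constant $C_0\ge1$ such that for every integer $L\ge1$ there is a randomized procedure with the following property. It reads a random number $N$ of i.i.d.\ copies of a complex random variable $W$ with $|W|\le1$ and unknown law, and returns $Z\in\R$ such that, with $u=|\E W|^2$,
\[
\E Z=u,\qquad \E Z^2\le38\big(u+2^{-L}\big),\qquad \E N\le C_0L .
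\]
Moreover, $N\le\bar N$ for a random integer $\bar N$ that is drawn before any copy is read and satisfies $\E\bar N\le C_0L^2$.
\end{lemma}

\begin{theorem}[Upper bound for translation-invariant kernels]\label{thm:upper}
Let $k$ be any kernel as in Section~\ref{sec:notations}, and let $n\ge1$, $T\ge2$, $\beta\in(0,1)$ and $a\in\{1,2\}$. There is an estimator $\hat F\in\cF_a(n,T)$ such that
\[
\sup_{\P\in\mathcal M_1^+(\R^d)}\Pr\nolimits_\P\Big\{\big|\HSIC_k(\P)-\hat F\big|\ge\frac{CM}{\beta}\,r_a(n,T)\Big\}\le\beta .
\]
Apart from sampling the frequencies, it takes $\O(dT)$ operations.\footnote{An arithmetic operation, an evaluation of an elementary function and a draw of a random index each count as one operation.}
\end{theorem}

Our main result shows that both rates are optimal in high dimension.

\begin{theorem}[Lower bound for Fourier estimators]\label{thm:lower}
There are absolute constants $c>0$ and $T_0$ for which the following holds. Let $k$ be the Gaussian kernel with any $\gamma>0$, and let $\mathcal P\subseteq\mathcal M_1^+(\R^d)$ contain the Gaussian distributions. Let $n\ge1$, $T\ge T_0$, $d_1>T^4$ and $a\in\{1,2\}$. Then
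\begin{align}\label{eq:lower}
\inf_{\hat F\in\cF_a(n,T)}\ \sup_{\P\in\mathcal P}\Pr\nolimits_\P\Big\{\big|\HSIC_k(\P)-\hat F\big|\ge c\,r_a(n,T)\Big\}\ge\frac14 .
\end{align}
Moreover, every $\{0,1\}$-valued $\Psi\in\cF_a(n,T)$ satisfies, with $\Delta=2c\,r_a(n,T)$,
\begin{align}\label{eq:test}
\sup_{\P\in\mathcal P:\ \HSIC_k(\P)=0}\Pr\nolimits_\P\{\Psi=1\}
+\sup_{\P\in\mathcal P:\ \HSIC_k(\P)\ge\Delta}\Pr\nolimits_\P\{\Psi=0\}\ge\frac12 .
\end{align}
\end{theorem}

The two theorems determine the budget at which the unrestricted minimax rate becomes attainable.

\begin{corollary}[Cost of the minimax rate]\label{cor:cost}
Fix $M\ge2$, $\beta\in(0,1/4)$, $a\in\{1,2\}$ and a sequence of budgets $(T_n)$. The following are equivalent.
\begin{enumerate}[label=(\roman*)]
\item There is $K<\infty$ such that for all large $n$, all $(d_m)_{m=1}^M$ and all kernels as in Section~\ref{sec:notations}, some $\hat F\in\cF_a(n,T_n)$ satisfies $\sup_\P\Pr_\P\{|\HSIC_k(\P)-\hat F|\ge K/\sqrt n\}\le\beta$.
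\item $\liminf_{n\to\infty}T_n/\big(n(\log n)^a\big)>0$.
\end{enumerate}
\end{corollary}

\begin{remark}~
\begin{enumerate}[label=(\alph*)]
\item \textbf{Scope of the lower bound.} Theorem~\ref{thm:lower} counts feature evaluations. It does not bound the running time of algorithms with other access to the data. The dimension has to grow: for the Gaussian kernel, $d_m+1$ features almost surely determine a point of $\R^{d_m}$, because a uniformly random hyperplane through the origin of $\R^{d_m+1}$ contains no nonzero integer point. With unlimited post-processing, $(d+M)n$ queries thus reveal the sample. We do not determine the smallest admissible dimension.

\item \textbf{Comparison with \citet{kalinke24} and \citet{cribeiro26}.} These works prove the bound $n^{-1/2}$ for unrestricted estimators by the two-point method. We reuse the Gaussian pair of the former for the first term of $r_a$. The second term comes from Gaussians with a hidden spike in the covariance. The size of the spike sets the fraction of informative frequencies, and an estimator has to pay separately for each of about $\log T$ sizes.

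\item \textbf{Comparison with fast kernel tests.} The near-linear time two-sample test of \citet{domingo23} keeps the $n^{-1/2}$ detection boundary under conditions on the kernel and on the tails of the data. \citet{choi24} show that the usual random feature test is minimax optimal in sub-quadratic time against sufficiently smooth alternatives; see also \citet{choi26} on sub-quadratic minimax testing. Theorem~\ref{thm:upper} needs no tail, smoothness or spectral condition. Its proof also covers MMD, by taking $W$ to be half the difference of the features of one random point from each sample. \citet{mahabadi26} accelerate the evaluation of many features at one point, whereas we reduce the number of evaluations.

\item \textbf{Origin of the techniques.} Lemma~\ref{lem:square} combines random truncation \citep{mcleish11,rhee15} with adaptive inner sample sizes, as in nested simulation \citep{giles19}. Spreading effort over dyadic signal strengths is Levin's work investment strategy \citep[see][]{berman14}. Sequential screening, and logarithmic overheads for unknown parameters or non-adaptive sampling, are known from the search for a biased coin \citep{malloy13,jamieson16,grossman16}. Here the target is instead the root mean square of arbitrary biases. Also, the features are not independent coins, since all frequencies act on the same sample points; Step~3 in Section~\ref{sec:proof-lower} deals with this.
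\end{enumerate}
\end{remark}

\section{Proofs}\label{sec:proofs}

We prove Lemma~\ref{lem:square} in Section~\ref{sec:proof-square}, the two theorems in Sections~\ref{sec:proof-upper} and~\ref{sec:proof-lower}, and the corollary in Section~\ref{sec:proof-cor}.

\subsection{Proof of Lemma~\ref{lem:square}}\label{sec:proof-square}

\paragraph{The procedure.} A \emph{vote} at level $j\in\{0,\dots,L-1\}$ averages $400\cdot2^j$ fresh copies of $W$. It is positive if the average has modulus at least $2^{-j/2}$, and negative otherwise. The test at level $j$ casts votes one at a time. It rejects as soon as at least half of the votes cast so far are negative, and accepts if $L$ votes are cast without rejection. Level $L$ accepts without voting.

For the analysis, imagine that all tests are run on independent copies, and let $J$ be the first level that accepts. The procedure draws an independent $G\in\{0,\dots,L\}$ with $\Pr\{G\ge j\}=2^{-j}$ and runs only the levels $0,\dots,\min(J,G)$. If $J>G$, it returns $Z=0$. Otherwise it computes two averages $W',W''$ of $2^J$ fresh copies each and returns $Z=2^J\operatorname{Re}\big(W'\overline{W''}\big)$.

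Given $J$, the second case has probability $2^{-J}$, and each average has second absolute moment at most $u+2^{-J}$. Therefore
\begin{align}\label{eq:moments}
\E Z=u,\qquad \E Z^2\le\E\big[2^J(u+2^{-J})^2\big]=u^2\,\E2^J+2u+\E2^{-J}.
\end{align}

\paragraph{Second moment.} Call a level $j<L$ \emph{low} if $2^ju\le1/4$ and \emph{high} if $2^ju\ge4$. A vote is \emph{wrong} if it is positive at a low level or negative at a high level. By Chebyshev's inequality, this has probability at most $1/100$. Hence at least half of $t$ votes are wrong with probability at most $2^t100^{-t/2}=5^{-t}$. It follows that a low level accepts with probability at most $5^{-L}$ and casts at most $5/4$ votes on average. A high level rejects with probability at most $\sum_{t\ge1}5^{-t}=1/4$.

Let $j_0\in\{0,\dots,L\}$ be the first level that is not low. Then $2^{j_0}u\le1$ and $2^{-j_0}\le4u+2^{-L}$. All levels $j$ with $j_0+4\le j<L$ are high, so
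\begin{align}\label{eq:tail}
\Pr\{J\ge j_0+4+t\}\le4^{-t},\qquad t=0,1,\dots
\end{align}
Thus $\E2^J\le2^{j_0+5}$ and $u^2\,\E2^J\le32u$. Also,
\[
\E2^{-J}\le2^{-j_0}+\sum_{j<j_0}2^{-j}5^{-L}\le4u+3\cdot2^{-L}.
\]
Substituting in \eqref{eq:moments} proves the bound on $\E Z^2$.

\paragraph{Cost.} Level $j$ is run with probability $2^{-j}\Pr\{J\ge j\}$, independently of its own votes. By \eqref{eq:tail}, $\sum_{j\ge j_0}\Pr\{J\ge j\}\le16/3$. The two final averages use $2$ copies in expectation. Hence
\[
\E N\le400\Big(\frac54L+\frac{16}3L\Big)+2 .
\]
Finally, $N\le\bar N:=802L\,2^G$, and $\E2^G=1+L/2$. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proof-upper}

Let $\hat\P$ be the empirical measure and $V=\HSIC_k(\hat\P)$. Every mean embedding has norm at most one, and every empirical mean embedding has mean squared error at most $1/n$. Telescoping the tensor product gives
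\begin{align}\label{eq:stat}
\E|V-\HSIC_k(\P)|\le\E\|\mu_k(\hat\P)-\mu_k(\P)\|+\sum_m\E\|\mu_{k_m}(\hat\P_m)-\mu_{k_m}(\P_m)\|\le\frac{M+1}{\sqrt n}.
\end{align}
We now condition on the sample and approximate $V$.

For a frequency $\bm\omega=(\bm\omega_m)_m$, draw independent uniform indices $I_0,\dots,I_M\in[n]$ and put
\[
W=\frac12\Big(\prod_me^{\ii\langle\bm\omega_m,X_m^{(I_0)}\rangle}-\prod_me^{\ii\langle\bm\omega_m,X_m^{(I_m)}\rangle}\Big).
\]
Then $|W|\le1$ and $2\,\E[W\mid\bm\omega]=\psi_{\hat\P}(\bm\omega)-\prod_m\psi_{\hat\P_m}(\bm\omega_m)$. Fresh indices give conditionally independent copies of $W$, each costing $2M$ queries and $\O(d)$ operations.

Let $L=\lceil\log_2T\rceil$ and $D=\lfloor\beta T/(6MC_0L^a)\rfloor$. If $D=0$, the estimator $0$ satisfies the claim for a large enough $C$, because $\HSIC_k\le2$. Otherwise, apply Lemma~\ref{lem:square} independently at the frequencies $(\bm\omega_{m,j})_m$, $j\in[D]$. Let $\bar Z$ be the average of the outputs, and set
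\[
\tilde F=2\sqrt{\max(\bar Z,0)} .
\]
With $v=V/2$, equation \eqref{eq:hsic}, Lemma~\ref{lem:square} and $2^{-L}\le1/D$ give
\[
\E\bar Z=v^2,\qquad \E(\bar Z-v^2)^2\le\frac{38}{D}\Big(v^2+\frac1D\Big).
\]
If $v^2\ge1/D$, use $|\tilde F/2-v|\le|\bar Z-v^2|/v$. If $v^2<1/D$, use $|\tilde F/2-v|^2\le|\bar Z-v^2|$. In both cases,
\begin{align}\label{eq:mc}
\E(\tilde F-V)^2\le304/D .
\end{align}

For $a=1$, the copies are generated when they are needed. For $a=2$, all $\bar N$ copies at each frequency are requested in advance, which is non-adaptive. In either case the expected number of queries is at most $2MC_0L^aD\le\beta T/3$. Let $\hat F=\tilde F$, except that the estimator stops and returns $0$ if it is about to exceed its budget. This happens with probability at most $\beta/3$. By Markov's inequality applied to \eqref{eq:stat} and \eqref{eq:mc}, with probability at least $1-\beta$,
\[
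|\hat F-\HSIC_k(\P)|\le\frac{3(M+1)}{\beta\sqrt n}+\sqrt{\frac{912}{\beta D}} .
\]
The claim follows from $D\ge\beta T/(12MC_0L^a)$. \qed

\subsection{Proof of Theorem~\ref{thm:lower}}\label{sec:proof-lower}

Applying \eqref{eq:test} to $\Psi=\mathbf 1\{\hat F\ge\Delta/2\}$ gives \eqref{eq:lower}. It therefore suffices to prove \eqref{eq:test} twice: once with $\Delta$ an absolute multiple of $n^{-1/2}$, and once with $\Delta$ an absolute multiple of $\sqrt{(\log T)^a/T}$. By rescaling the data, we may take $\gamma=1$.

\paragraph{The sampling term.} Let $\Q_\rho$ be the following centered Gaussian law. The first coordinates of $X_1$ and $X_2$ have unit variances and correlation $\rho\in[0,1)$. All other coordinates have variance $1/d$ and are independent of these two and of each other. Theorem~\ref{thm:closed} and $(1+2/d)^{-d/2}\ge e^{-1}$ give
\begin{align}\label{eq:base}
\HSIC_k^2(\Q_\rho)\ge\frac1e\Big(\frac1{\sqrt{9-4\rho^2}}+\frac13-\frac2{\sqrt{9-\rho^2}}\Big)\ge\frac{\rho^2}{27e}\ge\frac{\rho^2}{81}.
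\end{align}
Here we used that the bracket is a power series in $\rho^2$ with nonnegative coefficients and leading term $\rho^2/27$. For $\rho^2=1/(2n)$,
\[
\KL(\Q_\rho^n\|\Q_0^n)=-\frac n2\log(1-\rho^2)\le\frac12 .
\]
Theorem~\ref{thm:pinsker} gives \eqref{eq:test} with $\Delta=1/(13\sqrt n)$.

\medskip
The budget term takes five steps. We construct a family of alternatives (Step~1), reduce the observations to an array of phases (Step~2), and remove the dependence within its rows (Step~3). We then bound the sum of the divergences over the family (Step~4), and select one alternative (Step~5). Throughout, $T$ is sufficiently large. Every $o(1)$ refers to $T\to\infty$ and is uniform in the test and in all other parameters.

\paragraph{Step 1: the adversarial distributions.} For an absolute constant $c_0\in(0,1]$ chosen in Step~5, let
\[
\varepsilon^2=\frac{c_0(\log T)^a}{T},\qquad \mathcal R=\{2^l:l\in\mathbb N\}\cap\big[T^{1/40},T^{1/20}\big].
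\]
The set $\mathcal R$ has at least $(\log T)/40$ elements. For $R\in\mathcal R$, define $\delta=\delta_R$ and $\sigma=\sigma_R$ by
\begin{align}\label{eq:delta}
\delta^2=e^{-\sigma^2}=\varepsilon^2R\le T^{-19/20}\log^2T .
\end{align}

Put $p=d_1-1\ge T^4$. Let $A$ consist of the last $p$ coordinates of $X_1$, and let $B$ consist of all remaining coordinates of $X$. We also write $\Q_\rho$ for the law of $B$ under $\Q_\rho$; the bound \eqref{eq:base} holds for this law too. In all our distributions, $A$ and $B$ are independent.
\begin{itemize}
\item Under the \emph{null}, $B\sim\Q_0$ and $A\sim\cN(\mathbf 0,T^2\mathbf I/p)$. The components are independent, so HSIC is zero.
\item Under \emph{alternative $R$}, we first draw independent $\mathbf v,\mathbf v'\sim\cN(\mathbf 0,\mathbf I/p)$ in $\R^p$. The sample is then i.i.d.\ from the Gaussian law $\P$ with $B\sim\Q_{1/2}$ and
\[
A\sim\cN(T\mathbf v',\mathbf S),\qquad \mathbf S=\frac{\sigma^2}p\mathbf I+R^2\mathbf v\mathbf v^{\mathsf T}.
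\]
\end{itemize}
The three determinants in Theorem~\ref{thm:closed} share the factor
\[
|\mathbf I+2\mathbf S|\le(1+2\sigma^2/p)^p\,(1+2R^2\|\mathbf v\|^2).
\]
On the event $\|\mathbf v\|^2\le2$, which has probability $1-o(1)$, we obtain
\begin{align}\label{eq:sep}
\HSIC_k^2(\P)\ge\frac1{18^2}\,\frac{e^{-\sigma^2}}{\sqrt{1+4R^2}}\ge\Big(\frac\varepsilon{27}\Big)^2 .
\end{align}

\paragraph{Step 2: reduction to an array of phases.} Let $\bm\Omega\in\R^{T\times p}$ have as its $j$-th row the last $p$ coordinates of $\bm\omega_{1,j}$. Let $\mathcal I$ collect the internal randomness of the test, all frequencies and all $B^{(i)}$. Given $\mathcal I$, queries with $m\ge2$ have known answers, and the query $(1,i,j)$ is equivalent to reading
\[
\theta_{ij}=(\bm\Omega A^{(i)})_j \bmod 2\pi .
\]
Given $\mathcal I,\mathbf v,\mathbf v'$, the rows of this array are i.i.d. Numbering them in order of first use, we may assume that the array is $T\times T$. We may also assume that exactly $T$ distinct entries are read. Both conventions preserve non-adaptivity.

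Let $\bm\Gamma=\bm\Omega\bm\Omega^{\mathsf T}/p$. Given $\mathcal I$, we can write
\[
\bm\Omega A^{(i)}=T\mathbf z_i\quad\text{(null)},\qquad
\bm\Omega A^{(i)}=T\mathbf g'+R\xi_i\mathbf g+\sigma\mathbf z_i\quad\text{(alternative $R$)},
\]
where $\mathbf g,\mathbf g',\mathbf z_1,\dots,\mathbf z_T\sim\cN(\mathbf 0,\bm\Gamma)$ and $\xi_1,\dots,\xi_T\sim\cN(0,1)$ are independent. Since $\E\|\bm\Gamma-\mathbf I\|_F^2=T(T+1)/p\le2T^{-2}$, with probability $1-o(1)$ we have $\|\bm\Gamma-\mathbf I\|_F^2\le T^{-3/2}$. On this event,
\[
\KL\big(\cN(\mathbf 0,\bm\Gamma)\,\|\,\cN(\mathbf 0,\mathbf I)\big)=\tfrac12\big(\operatorname{tr}\bm\Gamma-T-\log|\bm\Gamma|\big)\le T^{-3/2}.
\]
Replacing $\bm\Gamma$ by $\mathbf I$ in all $T+2$ vectors thus costs $o(1)$ in total variation. By \eqref{eq:wrapped}, replacing the coordinates of $T\mathbf z_i$ or $T\mathbf g'$ by uniform phases then costs at most $3T^2e^{-T^2/2}=o(1)$.

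After these replacements, the array is independent of $\mathcal I$. Under the null, its entries are i.i.d.\ uniform. Under alternative $R$,
\begin{align}\label{eq:array}
\theta_{ij}=\phi_j+R\xi_ig_j+\sigma z_{ij}\bmod2\pi ,
\end{align}
where the $\phi_j$ are uniform, the $\xi_i,g_j,z_{ij}$ are standard normal, and all are independent.

Under this idealized null, the answers to distinct queries with $m=1$ are i.i.d.\ uniform whatever the values of the $B^{(i)}$. The law of $\Psi$ thus depends on the law of $B$ only through that of $(X_2,\dots,X_M)$, which is the same under $\Q_0$ and $\Q_{1/2}$. We may therefore take $B\sim\Q_{1/2}$ under the null as well. Now $\mathcal I$ has the same law under all hypotheses and acts as internal randomness.

The \emph{transcript} consists of $\mathcal I$ and the $T$ entries read. Denote its law by $\mathsf U$ for the uniform array and by $\mathsf P_R$ for the array \eqref{eq:array}.

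\paragraph{Step 3: removing the dependence within rows.} Let $s=\lceil T^{3/4}\rceil$. Call a query \emph{early} if its row has been queried fewer than $s$ times before, and \emph{late} otherwise. We define two more laws of the transcript.
\begin{itemize}
\item Under $\mathsf P_R'$, early queries are answered by \eqref{eq:array}, and late queries by fresh uniform phases.
\item The law $\mathsf P_R''$ is defined like $\mathsf P_R'$, except that every early query uses a fresh standard normal variable in place of $\xi_i$.
\end{itemize}
We claim that
\begin{align}\label{eq:decouple}
\TV(\mathsf P_R,\mathsf P_R'')=o(1).
\end{align}

Put $\eta=3\delta$. By \eqref{eq:delta}, both $s\eta^2$ and $\eta T/s$ are $o(1)$. Every conditional density of an answer that appears below lies in $[1-\eta,1+\eta]$. Two such densities $h,h'$ satisfy $\KL(h\|h')\le\int(h-h')^2/h'\le2\|h-h'\|_\infty^2$.

To compare $\mathsf P_R$ with $\mathsf P_R'$, condition on $\mathcal I$ and all $\xi_i$. Let $h_t$ and $h_t'$ be the conditional densities of the $t$-th answer given the earlier ones, under the two laws. By convexity and the chain rule,
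\[
\KL(\mathsf P_R\|\mathsf P_R')\le2\sum_{t=1}^T\E_{\mathsf P_R}\|h_t-h_t'\|_\infty^2 .
\]
Under either law, the posterior distribution of the column variables $(\phi_j,g_j)$ is a product over $j$. At most $T/s$ rows contain late queries. We distinguish three kinds of query.
\begin{enumerate}
\item \emph{Early queries.} The current column contains at most $T/s$ late queries. Before normalization, its two posteriors differ by at most $T/s$ likelihood factors, each in $[e^{-2\eta},e^{2\eta}]$. Their density ratio thus lies in $[e^{-4\eta T/s},e^{4\eta T/s}]$. Since $|f_\delta-1|\le\eta$, it follows that $\|h_t-h_t'\|_\infty\le C\eta^2T/s$.
\item \emph{Late queries whose column has been queried fewer than $s$ times.} Here $h_t'=1$. Apply Lemma~\ref{lem:posterior} to $\mathsf P_R$, with the column variables as latent variables. The prior predictive density is $1$, because $\phi_j$ is uniform. The expectation of $\|h_t-h_t'\|_\infty^2$ restricted to this case is therefore at most $CT^{1/20}s\eta^4$.
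\item \emph{All other late queries.} They lie in at most $T/s$ rows and at most $T/s$ columns, so there are at most $(T/s)^2$ of them. Each has $\|h_t-h_t'\|_\infty\le\eta$.
\end{enumerate}
Summing and using \eqref{eq:delta},
\[
\KL(\mathsf P_R\|\mathsf P_R')\le C\Big(\frac{T^3\eta^4}{s^2}+T^{21/20}s\eta^4+\frac{T^2\eta^2}{s^2}\Big)\le CT^{-1/10}\log^4T .
\]

To compare $\mathsf P_R'$ with $\mathsf P_R''$, condition instead on $\mathcal I$ and all $(\phi_j,g_j)$. Apply Lemma~\ref{lem:posterior} to $\mathsf P_R'$, with the $\xi_i$ as latent variables. The prior predictive density is now exactly the conditional density under $\mathsf P_R''$, and late queries contribute nothing. Hence
\[
\KL(\mathsf P_R'\|\mathsf P_R'')\le CT^{21/20}s\eta^4=o(1).
\]
Pinsker's inequality and the triangle inequality give \eqref{eq:decouple}.

\paragraph{Step 4: the sum of the divergences.} We show that
\begin{align}\label{eq:sumkl}
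\sum_{R\in\mathcal R}\KL(\mathsf U\|\mathsf P_R'')\le\frac{C\varepsilon^2T}{(\log T)^{a-1}} .
\end{align}

Under $\mathsf P_R''$, given the column variables, the early answers in column $j$ are independent draws from $f_{b_j}(\cdot-\phi_j)$, where $b_j=\delta_Re^{-R^2g_j^2/2}$. Let $\nu_R$ be the law of $b_j$. These laws satisfy
\begin{align}\label{eq:dyadic}
\sum_{R\in\mathcal R}\int\min(1,b^4y^2)\,\d\nu_R(b)\le3\varepsilon^2y\qquad\text{for all }y\ge0 .
\end{align}
Indeed, the density of $Rg_j$ is at most $1/(\sqrt{2\pi}R)=\varepsilon^2/(\sqrt{2\pi}\delta_R^2)$. The numbers $\delta_R^2$ form a geometric sequence with ratio $2$, so $\sum_R\delta_R^{-2}\min(1,\delta_R^4z^2)\le4z$ for $z\ge0$. Taking $z=ye^{-x^2}$ and integrating over $x\in\R$ proves \eqref{eq:dyadic}.

In the rest of this step, expectations are taken under $\mathsf U$. Fix a column and let $N\le T$ be its number of early queries. We may generate their answers as the first $N$ terms of an i.i.d.\ uniform sequence $\vartheta_1,\vartheta_2,\dots$, with independent sequences for the other columns and for the late queries. Then $N$ is a stopping time for the filtration of $(\vartheta_t)$, enlarged at time zero by $\mathcal I$ and all other sequences. Define the martingales
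\[
S_t=\sum_{l\le t}e^{\ii\vartheta_l},\qquad
\cL_{b,t}=\frac1{2\pi}\int_0^{2\pi}\prod_{l\le t}f_b(\vartheta_l-\phi)\,\d\phi .
\]
The likelihood ratio $\d\mathsf P_R''/\d\mathsf U$ is a product over columns. Our column contributes
\[
\kappa_R:=\E\Big[-\log\int\cL_{b,N}\,\d\nu_R(b)\Big]
\]
to $\KL(\mathsf U\|\mathsf P_R'')$. The values of $N$ for the different columns add up to at most $T$. For \eqref{eq:sumkl}, it thus suffices to prove
\begin{align}\label{eq:column}
\sum_{R\in\mathcal R}\kappa_R\le\frac{C\varepsilon^2\,\E N}{(\log T)^{a-1}} .
\end{align}

By \eqref{eq:wrapped} and $1\le\frac1{2\pi}\int_0^{2\pi}e^{2x\cos\phi}\,\d\phi\le e^{x^2}$,
\begin{align}\label{eq:loglik}
|\log\cL_{b,t}|\le10b^2\big(t+|S_t|^2\big).
\end{align}
In particular, $\cL_{b,t}=1+o(1)$ for all $b\le T^{-2}$ and $t\le T$, whatever the answers. Moreover, $\nu_R\{b>T^{-2}\}\le C\sqrt{\log T}/R=o(1)$.

In each of the two cases below, we choose a truncation $0\le\tilde\cL_b\le\cL_{b,N}$ that equals $\cL_{b,N}$ for $b\le T^{-2}$. Then $\ell_R:=\int\tilde\cL_b\,\d\nu_R(b)\ge1/2$. As $-\log x\le(1-x)+(1-x)^2$ for $x\ge1/2$,
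\begin{align}\label{eq:quad}
\kappa_R\le\E\big[(1-\ell_R)+(1-\ell_R)^2\big].
\end{align}

\emph{Adaptive queries ($a=1$).} Let $\tau_b$ be the first $t$ with $|\cL_{b,t}-1|>1/2$, and put
\[
\tilde\cL_b=\cL_{b,N}\mathbf 1\{\tau_b>N\},\qquad H_b=\cL_{b,\min(N,\tau_b)}-1,\qquad Y=N+\max_{t\le N}|S_t|^2 .
\]
Optional stopping gives $\E H_b=0$. One step multiplies $\cL_{b,t}$ by at most $1.3$, so $|H_b|\le1$. Together with \eqref{eq:loglik}, this yields $H_b^2\le400\min(1,b^4Y^2)$. Next,
\[
(1-\tilde\cL_b)+(1-\tilde\cL_b)^2\le-H_b+12H_b^2 .
\]
Indeed, if $\tau_b>N$, the left side is $-H_b+H_b^2$. Otherwise it is $2$, and $1/2<|H_b|\le1$. By \eqref{eq:quad}, Jensen's inequality and \eqref{eq:dyadic},
\[
\sum_R\kappa_R\le12\sum_R\int\E H_b^2\,\d\nu_R(b)\le C\varepsilon^2\,\E Y .
\]
Finally, $\E|S_N|^2=\E N$ by optional stopping, so Doob's $L^2$ inequality gives $\E Y\le5\,\E N$. This proves \eqref{eq:column} for $a=1$.

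\emph{Non-adaptive queries ($a=2$).} Condition on $\mathcal I$, which makes $N$ deterministic. Let
\[
w=\frac{\log T}{240},\qquad \tilde\cL_b=\cL_{b,N}\mathbf 1\{Nb^2\le w\},\qquad \alpha_R=\nu_R\{b:Nb^2>w\}.
\]
Since $\E\ell_R=1-\alpha_R$, inequality \eqref{eq:quad} gives $\kappa_R\le2\alpha_R+\Var\ell_R$. By \eqref{eq:dyadic} with $y=N/w$, we have $\sum_R\alpha_R\le3\varepsilon^2N/w$.

For $Nb^2\le w$, Jensen's inequality and \eqref{eq:wrapped} give
\[
\Var\cL_{b,N}\le(1+3b^2)^N-1\le3Nb^2e^{3w}.
\]
Also, $\int b\,\d\nu_R(b)=\delta_R/\sqrt{1+R^2}\le\varepsilon/\sqrt R$. By Minkowski's inequality,
\[
\sum_R\Var\ell_R\le3Ne^{3w}\varepsilon^2\sum_R\frac1R\le6\varepsilon^2NT^{-1/80}.
\]
Adding the two bounds and averaging over $\mathcal I$ proves \eqref{eq:column} for $a=2$.

\paragraph{Step 5: conclusion.} The right side of \eqref{eq:sumkl} equals $Cc_0\log T$, and $\mathcal R$ has at least $(\log T)/40$ elements. If $c_0$ is a small enough absolute constant, some $R\in\mathcal R$ has $\KL(\mathsf U\|\mathsf P_R'')\le1/8$. For this $R$, Pinsker's inequality and \eqref{eq:decouple} give $\TV(\mathsf U,\mathsf P_R)\le1/4+o(1)$.

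By Step~2 and Theorem~\ref{thm:pinsker}, the error probabilities of $\Psi$ under the null and under alternative $R$ add up to at least $3/4-o(1)$. Discarding the event $\|\mathbf v\|^2>2$ changes this by $o(1)$. In view of \eqref{eq:sep}, we obtain \eqref{eq:test} with $\Delta=\varepsilon/27$ for all $T\ge T_0$. \qed

\subsection{Proof of Corollary~\ref{cor:cost}}\label{sec:proof-cor}

Under (ii), $r_a(n,T_n)=\O(n^{-1/2})$, and Theorem~\ref{thm:upper} gives (i).

Conversely, assume (i) and let $T=\max(T_n,T_0)$. Apply Theorem~\ref{thm:lower} to the Gaussian kernel with $d_1>T^4$. Since $\beta<1/4$, we must have $c\,r_a(n,T)\le K/\sqrt n$ for all large $n$. Hence $T\ge(c/K)^2\,n(\log T)^a$. For large $n$, this forces $T=T_n$ and $\log T\ge\frac12\log n$, and (ii) follows. \qed

\appendix

\section{Auxiliary Result}\label{sec:aux}

The following lemma shows that a small number of weak observations of a latent variable barely change the prediction of the next one, even if the variable is selected adaptively.

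\begin{lemmaA}[Stability of the predictive density]\label{lem:posterior}
Let $\zeta_1,\dots,\zeta_T$ be i.i.d.\ latent variables with law $\Pi$, let $\eta\in(0,1/2]$, and let $s\ge1$ be an integer with $s\eta^2\le1$. At each time $t\in[T]$, an index $\iota_t\in[T]$ and a family of densities $q_t(\cdot\mid\zeta)$ on the circle with $|q_t-1|\le\eta$ are chosen as functions of $x_1,\dots,x_{t-1}$. Then $x_t$ is drawn from $q_t(\cdot\mid\zeta_{\iota_t})$.

Let $h_t$ be the conditional density of $x_t$ given $x_1,\dots,x_{t-1}$, and let $\bar h_t=\int q_t(\cdot\mid\zeta)\,\d\Pi(\zeta)$ be the prior predictive density. Let $E_t$ be the event that $\iota_t$ was chosen fewer than $s$ times before time $t$. Then
\[
\E\big[\|h_t-\bar h_t\|_\infty^2\mathbf 1_{E_t}\big]\le CT^{1/20}s\eta^4 .
\]
\end{lemmaA}

\begin{proof}
Fix $t$. For $r\in[T]$, let $\cL_r(\zeta)$ be the product of $q_l(x_l\mid\zeta)$ over the first $s$ times $l<t$ with $\iota_l=r$, or over all such times if there are fewer. On $E_t\cap\{\iota_t=r\}$, Bayes' formula shows that the posterior of $\zeta_r$ has $\Pi$-density $\cL_r/\int\cL_r\,\d\Pi$. The $L^1(\Pi)$ distance of this density from $1$ is at most
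\[
\Big|1-\int\cL_r\,\d\Pi\Big|+\|\cL_r-1\|_{L^1(\Pi)}\le2\|\cL_r-1\|_{L^1(\Pi)} .
\]
Since $|q_t-1|\le\eta$, it follows that
\begin{align}\label{eq:pred}
\|h_t-\bar h_t\|_\infty\mathbf 1_{E_t}\le2\eta\max_{r\in[T]}\|\cL_r-1\|_{L^1(\Pi)} .
\end{align}

Fix $r$ and $\zeta$, and abbreviate $q_l=q_l(\cdot\mid\zeta)$. The variable $\log\cL_r(\zeta)$ is a sum of at most $s$ predictably selected terms $\log q_l(x_l)\in[-2\eta,2\eta]$. Their conditional means satisfy
\[
\Big|\int h_l\log q_l\Big|\le\Big|\int(h_l-1)(q_l-1)\Big|+\int h_l\,\big|\log q_l-(q_l-1)\big|\le2\eta^2 .
\]
Put $\tau=\eta\sqrt s\le1$. Hoeffding's lemma, applied conditionally to each selected term, gives
\[
\E e^{\lambda\log\cL_r(\zeta)}\le e^{2(|\lambda|+\lambda^2)\tau^2}\qquad\text{for all }\lambda\in\R .
\]
By convexity, $|y-1|\le e^{|\log y|}-1\le\tau e^{|\log y|/\tau}$ for $y>0$. Taking $\lambda=\pm40/\tau$, we obtain $\E|\cL_r(\zeta)-1|^{40}\le C\tau^{40}$. Jensen's inequality and Fubini's theorem now give
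\[
\E\max_r\|\cL_r-1\|_{L^1(\Pi)}^2\le\Big(\sum_r\int\E|\cL_r(\zeta)-1|^{40}\,\d\Pi(\zeta)\Big)^{1/20}\le CT^{1/20}s\eta^2 .
\]
Combining this with \eqref{eq:pred} finishes the proof.
\end{proof}

\section{External Theorems}\label{sec:ext}

Besides elementary probability and martingale inequalities, the proofs use the following three results.

\begin{theoremA}[{Bochner's theorem and \citealp[Corollary~4]{sriperumbudur10}}]\label{thm:fourier}
Let $k$ be a continuous translation-invariant kernel on $\R^d$ with $k(\mathbf x,\mathbf x)=1$. There is a probability measure $\Lambda$ such that $k(\mathbf x,\mathbf y)=\int e^{-\ii\langle\mathbf x-\mathbf y,\bm\omega\rangle}\d\Lambda(\bm\omega)$. For all $\P,\Q\in\mathcal M_1^+(\R^d)$,
\[
\MMD_k^2(\P,\Q):=\|\mu_k(\P)-\mu_k(\Q)\|_{\mathcal H_k}^2=\int|\psi_\P-\psi_\Q|^2\,\d\Lambda .
\]
\end{theoremA}

\begin{theoremA}[{\citealp[Lemma~1]{kalinke24}}]\label{thm:closed}
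Let $k$ be the Gaussian kernel with $\gamma=1$, and let $\P$ be Gaussian with any mean and covariance $\bm\Sigma_1$. Let $\bm\Sigma_2$ be the block-diagonal covariance of $\otimes_m\P_m$. Then
\[
\HSIC_k^2(\P)=|\mathbf I+2\bm\Sigma_1|^{-1/2}+|\mathbf I+2\bm\Sigma_2|^{-1/2}-2\,|\mathbf I+\bm\Sigma_1+\bm\Sigma_2|^{-1/2}.
\]
\end{theoremA}

\begin{theoremA}[{Testing bound and Pinsker's inequality; \citealp[Chapter~2]{tsybakov09}}]\label{thm:pinsker}
For probability measures $\P,\Q$ on a common space and any $\{0,1\}$-valued test $\Psi$,
\[
\P\{\Psi=1\}+\Q\{\Psi=0\}\ge1-\TV(\P,\Q),\qquad \TV(\P,\Q)\le\sqrt{\KL(\P\|\Q)/2}.
\]
\end{theoremA}

\end{document}
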